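# On the Cost of Memory in Linear Recurrent Neural Networks: Matching Direct and Inverse Approximation Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many neurons a continuous-time linear recurrent neural network (RNN) needs to approximate a linear input-output relationship, uniformly over time and over bounded inputs. Li, Han, E and Li obtained the rate $m^{-\alpha}$ at width $m$ for targets with $\alpha$ derivatives and exponentially decaying memory. We replace their hypothesis by a weaker condition on the size and smoothness of the target at each dyadic time scale, and prove a matching inverse theorem. This characterizes every polynomial rate for networks whose eigenvalues are real or lie in a fixed sector, with no bound on the weights and no stability margin. For arbitrary stable networks, our error bound is minimax optimal for every profile of memory and smoothness, and it characterizes the polynomial rates of completely monotone targets. The main tool is a Bernstein inequality for exponential sums that controls all time scales at once. As an application, the exponential lower bound proposed for memory $t^{-1-\omega}$ fails for the normalized power law, whose required width has order $1/\omega$. It holds for an explicit target with the same tail mass.

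## 1 Introduction

Linear recurrences are the simplest recurrent models of temporal data, and they form the core of state-space architectures. The basic *approximation* problem is to decide which relationships they can represent with few neurons. A full answer has two halves. A *direct* theorem derives a rate from a property of the target, and an *inverse* theorem recovers the same property from the rate.

Li et al. (2021) proved a direct theorem for smooth targets with exponentially decaying memory. For memory decaying like $t^{-1-\omega}$, they obtained a width bound of order $\omega\epsilon^{-1/\omega}$ at accuracy $\epsilon$. They called its exponential growth as $\omega\to0$ the *curse of memory*, and left a corresponding lower bound for future work.

In this paper we identify the property of the target that governs the rate, in the same model and the same norm. We divide the time axis into dyadic windows and distribute $m$ degrees of freedom among them. The error of the best distribution, denoted $\Omega_\alpha(\rho,m)$, is determined by the local masses and moduli of smoothness of the target kernel $\rho$.

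We prove the following.

1. Real diagonal networks of width $m$ attain error $C\,\Omega_\alpha(\rho,m)$ for every integrable kernel. This contains the rate theorem of Li et al. and extends the rate $m^{-\alpha}$ to kernels whose tail mass decays only like a power of $1/\log t$.
2. Conversely, for $0<s<\alpha$, networks with spectrum in a fixed sector attain error $O(m^{-s})$ only if $\Omega_\alpha(\rho,m)=O(m^{-s})$.
3. Over all stable networks, $\Omega_\alpha(\rho,m)$ is, up to constants, the minimax error on the targets that are locally no larger and no rougher than $\rho$.

The first result localizes a known construction. The second and third rest on the inequalities of Theorem 4.2, which are the main technical contribution.

## 2 Related Work

We discuss earlier work in three groups: rates for RNNs, approximation of particular kernels, and inequalities for rational functions and exponential sums.

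After the direct theorem of Li et al. (2021), Li et al. (2022) proved an inverse theorem for networks whose eigenvalues stay away from the imaginary axis. Wang et al. (2024) proved a nonlinear version under a stability assumption. Both conclude that the target has exponentially decaying memory; see Jiang et al. (2023) for a survey. These results do not determine which targets have a given rate, and to our knowledge no such characterization was known in this norm. Separations between real and complex eigenvalues were obtained by Ran-Milo et al. (2024).

For power laws and related Laplace transforms, fast approximation by exponential sums is classical (Braess and Hackbusch, 2005; Beylkin and Monzón, 2010). Recently, Song (2026) obtained two-sided root-exponential bounds for algebraic memory in forecast risk, and Darrow (2026) found the sharp exponent for $t^{-\beta}$ in the uniform norm. These results are finer than ours for their particular analytic targets. Ours apply to arbitrary integrable kernels.

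Besov spaces characterize rational approximation in BMO and Hardy norms (Pekarskii, 1984; Semmes, 1984; Peller, 2003). These are norms of the transfer function, whereas our error is the $L^1$ norm of the kernel. For that norm, Hankel singular values give upper and lower bounds that do not match in general (Glover et al., 1988). Borwein and Erdélyi (1996, 2006) proved Bernstein and Nikolskii inequalities for exponential sums on a single interval. Applied window by window, these charge the full width $m$ to every window. We show that all windows share one budget of order $m$.

We borrow the use of translation invariance from Borwein and Erdélyi (2006). Contour integration against a Blaschke product goes back at least to Newman (1976). The passage from a Bernstein inequality to an inverse theorem is standard (DeVore and Lorentz, 1993, Chapter 7).

## 3 Problem Formulation

**Linear functionals and linear RNNs.** Inputs $\boldsymbol x$ belong to $C_0(\mathbb R,\mathbb R^d)$ with the supremum norm. Li et al. (2021, Lemma A.1) show that each continuous, linear, causal, regular and time-homogeneous family of functionals has the form
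$$H_t(\boldsymbol x)=\int_0^\infty x_{t-u}^\top\rho(u)\,du,\qquad \rho\in L^1((0,\infty),\mathbb R^d).$$
A linear RNN of width $m$ is the system $\dot h_t=Wh_t+Ux_t$, $\hat y_t=c^\top h_t$, where all eigenvalues of $W\in\mathbb R^{m\times m}$ have negative real part. Its kernel is $g(t)=(c^\top e^{Wt}U)^\top$. With $|\cdot|$ denoting the $\ell^1$ norm on vectors, its error is
$$\sup_t\|H_t-\hat H_t\|=\|\rho-g\|_1:=\int_0^\infty|\rho-g|.$$

Let $-\lambda_1,\dots,-\lambda_m$ be the eigenvalues of $W$, and put
$$Q(W)=\max_k\frac{|\lambda_k|}{\operatorname{Re}\lambda_k}\ge1.$$
Thus $Q(W)=1$ means that the spectrum is real. Let $E_m(\rho)$ be the infimum of the error over all networks of width $m$. Define $E_m^Q(\rho)$ by requiring $Q(W)\le Q$, and $E_m^{\rm diag}(\rho)$ by requiring $W$ to be real diagonal. These quantities are nonincreasing in $m$, equal $\|\rho\|_1$ at $m=0$, and satisfy
$$E_m\le E_m^Q\le E_m^{\rm diag}.$$

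**Memory and smoothness at each time scale.** Fix an integer $\alpha\ge1$ and set $\tau=1/(\alpha+1)$. Unless stated otherwise, $C$ denotes a constant depending only on $\alpha$. For $j\in\mathbb Z$, let $I_j=[2^j,2^{j+1}]$ and $J_j=[2^j,3\cdot2^j]$. Each $t>0$ lies in at most two of the windows $J_j$.

**Definition 3.1.** The local mass and the local Sobolev norm are
$$\mu_j(\rho)=\int_{J_j}|\rho|,\qquad \|f\|_{\alpha,j}=\int_{J_j}\big(|f|+2^{j\alpha}|f^{(\alpha)}|\big).$$
For an integer $n\ge0$, the local error is
$$e_j(\rho,n)=\inf_{f\in W^{\alpha,1}(J_j)}\Big\{\|\rho-f\|_{L^1(J_j)}+(n+1)^{-\alpha}\|f\|_{\alpha,j}\Big\}.$$
The corresponding global quantities are
$$\Omega_\alpha(\rho,m)=\inf_{\sum_j n_j\le m}\ \sum_j e_j(\rho,n_j),\qquad M_m(\rho)=\inf_{\#A\le m}\ \sum_{j\notin A}\mu_j(\rho),$$
$$\|\rho\|_{B^\alpha}=\Big(\sum_j\|\rho\|_{\alpha,j}^\tau\Big)^{1/\tau}.$$

The number $M_m$ measures memory alone: it is the mass outside the $m$ heaviest windows. The classical equivalence of $K$-functionals and moduli of smoothness (DeVore and Lorentz, 1993, Chapter 6) gives the explicit form
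$$e_j(\rho,n)\asymp\sup_{0<\delta\le 2^j/(n+1)}\|\Delta_\delta^\alpha\rho\|_{L^1}+(n+1)^{-\alpha}\mu_j(\rho),$$
where the finite differences are taken inside $J_j$. The proofs use only the following properties, verified in Appendix A.

**Proposition 3.1.**

1. We have $(n+1)^{-\alpha}\mu_j(\rho)\le e_j(\rho,n)\le\mu_j(\rho)$. As $n$ grows, $e_j(\rho,n)$ is nonincreasing and $(n+1)^\alpha e_j(\rho,n)$ is nondecreasing.
2. For integers $L\ge1$, $\Omega_\alpha(\rho,m)\le L^\alpha\Omega_\alpha(\rho,Lm)$.
3. For $m\ge1$ and every $g$ with $\|g\|_{B^\alpha}<\infty$, $\Omega_\alpha(\rho,m)\le2\|\rho-g\|_1+m^{-\alpha}\|g\|_{B^\alpha}$.

## 4 Approximation Theory

**Approximation rates.** We begin with the direct theorem, proved in Appendix A.

**Theorem 4.1 (Approximation rates for arbitrary memory).** For every integrable $\rho$ and every $m\ge1$,
$$E_m^{\rm diag}(\rho)\le C\,\Omega_\alpha(\rho,m)\le C\,\frac{\|\rho\|_{B^\alpha}}{m^\alpha}.$$

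In the normalization used in its proof, Theorem 4.2 of Li et al. (2021) assumes $|\rho_i^{(l)}(t)|\le\gamma\beta^le^{-\beta t}$ for $0\le l\le\alpha$. With $x=\beta2^j$, this gives
$$\|\rho\|_{\alpha,j}\le C\gamma d\beta^{-1}(x+x^{\alpha+1})e^{-x}.$$
Hence $\|\rho\|_{B^\alpha}\le C\gamma d/\beta$, and we recover their bound $C\gamma d/(\beta m^\alpha)$.

Much slower decay gives the same rate. For example, it suffices that, for some $\delta>0$,
$$|\rho(t)|+t^\alpha|\rho^{(\alpha)}(t)|\le\frac{\gamma}{(t+2)\log^{\alpha+1+\delta}(t+2)}.$$

**Inverse approximation.** The networks in Theorem 4.1 assign separate neurons to each window. A general network might do better by using large weights that cancel, or by reusing neurons on many windows. The next theorem limits such gains.

**Theorem 4.2 (Multiscale Bernstein and Nikolskii inequalities).** Let $g$ be the kernel of any stable linear RNN of width $m$. Then
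$$\|g\|_{B^\alpha}\le C\,\big(Q(W)\,m\big)^\alpha\|g\|_1.\tag{1}$$
Moreover, with no dependence on $Q(W)$,
$$\Big(\sum_j\mu_j(g)^\tau\Big)^{1/\tau}\le Cm^\alpha\|g\|_1,\tag{2}$$
$$\Big(\sum_j\big(2^j\sup_{I_j}|g|\big)^{1/2}\Big)^2\le Cm\|g\|_1.\tag{3}$$
The constant in (3) is absolute.

The proof is in Appendix B. From the spectrum of $W$ we construct numbers $N_j$ with $\sum_jN_j\le Cm$, which play the role of the number of neurons active on window $j$. We then show
$$\|g\|_{\alpha,j}\le C\big(Q(W)N_j\big)^\alpha r_j,$$
where $r_j$ is a weighted sum of the masses of $g$ near that window. Hölder's inequality gives (1).

Call a positive sequence $\eta(0),\eta(1),\dots$ a *rate of order $s$* if it is nonincreasing and $(m+1)^s\eta(m)$ is nondecreasing. This includes $(m+1)^{-s}$ and slower rates, such as logarithmic ones. Our main result follows, with its proof in Appendix C.

**Theorem 4.3 (Characterization of approximation rates).** Let $\rho$ be integrable, let $Q\ge1$, and let $\eta$ be a rate of order $s\in(0,\alpha)$. With $C=C(\alpha,s)$,
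$$\frac1C\sup_{m\ge0}\frac{E_m^{\rm diag}(\rho)}{\eta(m)}\le\sup_{m\ge0}\frac{\Omega_\alpha(\rho,m)}{\eta(m)}\le CQ^s\sup_{m\ge0}\frac{E_m^Q(\rho)}{\eta(m)}.\tag{4}$$
In particular,
$$E_m^Q(\rho)=O(m^{-s})\quad\Longleftrightarrow\quad\Omega_\alpha(\rho,m)=O(m^{-s}).$$
For unrestricted stable networks,
$$\sup_{m\ge0}\frac{M_m(\rho)}{\eta(m)}\le C\sup_{m\ge0}\frac{E_m(\rho)}{\eta(m)}.\tag{5}$$

Since $\alpha$ is arbitrary, this covers every polynomial rate. It also shows that dense or non-normal matrices with spectrum in a fixed sector attain exactly the same polynomial rates as real diagonal ones.

**The curse of memory in approximation.** Let $m(\rho,\epsilon)$ be the least $m$ with $E_m(\rho)\le\epsilon$. Fix a smooth probability density $\psi$ supported in $[0,1]$. For $0<\omega\le1$, consider
$$\rho_\omega(t)=\frac{\omega}{(1+t)^{1+\omega}},\qquad \tilde\rho_\omega(t)=(1-2^{-\omega})\sum_{j\ge0}2^{-j\omega}\psi(t-2^j).$$
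Both kernels are smooth and have mass one. Both have mass comparable to $T^{-\omega}$ beyond time $T\ge1$.

**Corollary 4.4.** For $0<\omega\le1$ and $0<\epsilon<1/2$,
$$\frac1{C\omega}\le m(\rho_\omega,\epsilon)\le\frac{C}{\omega}\,\epsilon^{-1/\alpha},\qquad m(\tilde\rho_\omega,\epsilon)\ge\frac1C(2\epsilon)^{-1/\omega}.$$

The proof is in Appendix D. Replacing $\epsilon$ by $\omega\epsilon$ shows that the width for $(1+t)^{-1-\omega}$ is also polynomial in $1/\omega$. Thus the exponential lower bound suggested by Li et al. does not follow from the decay of the kernel. Long memory can be exponentially expensive when the target also requires fine time resolution in the distant past.

## 5 Fine-grained Analysis of Unrestricted Spectra

The sector in (4) cannot be removed. For $\rho(t)=(1+t)^{-1-\omega}\cos t$, the error $E_m$ decays faster than every power, while $E_m^Q$ is not $O(m^{-s})$ for any $s>\omega$ (Appendix D). Here the complex eigenvalues exploit one special frequency. The next theorem shows that size and smoothness alone never guarantee such a gain.

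**Theorem 5.1 (Minimax optimality for every profile).** Let $\rho$ be integrable. Let $\mathcal C(\rho)$ consist of the integrable kernels $f$ with $e_j(f,n)\le e_j(\rho,n)$ for all $j$ and $n$. For every $m\ge1$,
$$\frac1C\,\Omega_\alpha(\rho,m)\le\sup_{f\in\mathcal C(\rho)}E_m(f)\le\sup_{f\in\mathcal C(\rho)}E_m^{\rm diag}(f)\le C\,\Omega_\alpha(\rho,m).$$

For targets that do not oscillate, we obtain a characterization of each individual target over all stable networks.

**Corollary 5.2 (Monotone memory).** Suppose that $\rho\in L^1\cap C^\alpha(0,\infty)$ and $(-1)^l\rho_i^{(l)}\ge0$ for all $i$ and $0\le l\le\alpha$. For every rate $\eta$ of order $s\in(0,\alpha)$,
$$E_m(\rho)=O(\eta(m))\iff E_m^{\rm diag}(\rho)=O(\eta(m))\iff M_m(\rho)=O(\eta(m)).$$

For example, $(t+2)^{-1}\log^{-1-s}(t+2)$ is completely monotone and has $M_m\asymp m^{-s}$. Its error is therefore $O(m^{-s})$, and no stable networks attain a larger exponent.

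For a general target, the free choice of frequencies accounts for all remaining gain in the exponent. Fix a smooth $\chi\ge0$ supported in $(1,3)$ such that the functions $\chi_j(t)=\chi(2^{-j}t)$ sum to one on $(0,\infty)$. Let $\sigma_j(\rho,n)$ be the $L^1(0,2^{j+2})$ distance from $\chi_j\rho$ to sums of $n$ terms $v\exp(2\pi ilt/2^{j+2})$, with $l\in\mathbb Z$ and $v\in\mathbb C^d$. Put
$$\Theta(\rho,m)=\inf_{\sum_jn_j\le m}\ \sum_j\sigma_j(\rho,n_j).$$

**Proposition 5.3.** For every integrable $\rho$,
$$\sup\{s\ge0:E_m(\rho)=O(m^{-s})\}=\sup\{s\ge0:\Theta(\rho,m)=O(m^{-s})\}.$$

This last statement is a short consequence of the Peller–Semmes theorem. Unlike Theorem 4.3, it identifies only the exponent. The three results of this section are proved in Appendices D, C and E, respectively.

## 6 Conclusion

We have matched a direct approximation theorem for linear RNNs with its converse. The cost of a target is the cost of resolving it on each dyadic time scale, summed over the scales. This determines all polynomial rates for spectra in a sector, and the minimax error of every profile for arbitrary stable spectra.

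For an individual oscillating target and unrestricted spectra, we determine only the exponent. Our construction also places no bound on the weights, and we do not address whether gradient methods find it. Both questions merit further study.

## Appendix A. Approximation Rates for Arbitrary Memory

We use four classical facts. The first three are in DeVore and Lorentz (1993), and the fourth is in Garnett (1981).

- **(F1)** For $p\in\{1,\infty\}$, $q\in W^{\alpha,p}(0,1)$ and $n\ge1$, some polynomial $P$ of degree less than $n$ satisfies $\|q-P\|_p\le Cn^{-\alpha}\|q\|_{W^{\alpha,p}}$.
- **(F2)** For $0\le l\le\alpha$, $\|f^{(l)}\|_{L^1(1,3)}\le C\|f\|_{\alpha,0}$.
- **(F3)** A polynomial $P$ of degree at most $n$ satisfies $\|P^{(\alpha)}\|_{L^1(-1/2,1/2)}\le Cn^\alpha\|P\|_{L^1(-1,1)}$.
- **(F4)** If $F$ lies in the Hardy space $H^2$ of the left half-plane, then $\int\sup_{\sigma\ge0}|F(-\sigma+i\xi)|^2d\xi\le C\int|F(i\xi)|^2d\xi$.

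**Proof of Proposition 3.1.** Part 1 follows from the definition, the choice $f=0$, and the inequality $\|f\|_{\alpha,j}\ge\|f\|_{L^1(J_j)}$.

For part 2, replace each $n_j$ by $\lfloor n_j/L\rfloor$. Since $\lfloor n_j/L\rfloor+1\ge(n_j+1)/L$, each local error grows by a factor of at most $L^\alpha$.

For part 3, the case $g=0$ is immediate. Otherwise put $b_j=\|g\|_{\alpha,j}$ and $n_j=\lfloor mb_j^\tau/\sum_ib_i^\tau\rfloor$, and take $f=g$ on each window. Since $1-\alpha\tau=\tau$,
$$\sum_j(n_j+1)^{-\alpha}b_j\le m^{-\alpha}\Big(\sum_jb_j^\tau\Big)^{\alpha+1}.\qquad\square$$

**Proof of Theorem 4.1.** The second inequality is Proposition 3.1(3) with $g=\rho$. For the first, we apply the logarithmic substitution of Li et al. (2021) on each window.

Let $f\in W^{\alpha,1}(J_0)$ and $n\ge1$, and set $q(u)=u^{-1}(\chi f)(-\log u)$. This function is supported in $(e^{-3},e^{-1})$, and (F2) gives $\|q\|_{W^{\alpha,1}}\le C\|f\|_{\alpha,0}$. Applying (F1) to each component gives a vector polynomial $P$ of degree less than $n$ with
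$$\int_0^\infty|\chi(t)f(t)-e^{-t}P(e^{-t})|\,dt=\|q-P\|_{L^1(0,1)}\le C(n+1)^{-\alpha}\|f\|_{\alpha,0}.$$
Choose $f$ nearly optimal in the definition of the local error, and dilate. For each $j$ and $n_j\ge0$ we obtain
$$g_j(t)=\sum_{l=1}^{n_j}v_{j,l}\,e^{-l2^{-j}t},\qquad\|\chi_j\rho-g_j\|_1\le Ce_j(\rho,n_j),$$
with $v_{j,l}\in\mathbb R^d$. When $n_j=0$, this holds with $g_j=0$ because $e_j(\rho,0)=\mu_j(\rho)$.

If $\sum_jn_j\le m$, then $\sum_jg_j$ is the kernel of a diagonal network of width at most $m$. Its diagonal entries are $-l2^{-j}$, the rows of $U$ are $v_{j,l}^\top$, and $c=(1,\dots,1)^\top$. Summing the errors and minimizing over $(n_j)$ proves the theorem. $\square$

## Appendix B. Multiscale Bernstein and Nikolskii Inequalities

We prove Theorem 4.2 in three steps.

1. We bound values and derivatives by $L^2$ tails, with local constants whose sum is $O(m)$.
2. We bound the $L^2$ tails by nearby $L^1$ masses.
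3. We pass to $L^1$ norms of derivatives through Taylor polynomials.

Write $Q=Q(W)$ and $a_k=\operatorname{Re}\lambda_k$. Let $V\subset L^2(0,\infty)$ be the complex solution space of $\prod_k(\frac d{dt}+\lambda_k)h=0$. It has dimension $m$, is invariant under translation and differentiation, and contains each component of $g$.

**(1) Pointwise bounds.**

Let $K(t)=\sum_k|v_k(t)|^2$ for an orthonormal basis $(v_k)$ of $V$. Then $\int_0^\infty K=m$, and $K(t)$ is the least constant such that $|h(t)|^2\le K(t)\|h\|_2^2$ on $V$. Applying this to $h(u+\cdot)$ gives
$$|h(u+t)|^2\le K(t)\int_u^\infty|h|^2\qquad(u,t\ge0).\tag{6}$$
In particular, $K$ is nonincreasing.

Next define
$$D(x)=\sum_{k=1}^m\frac{a_k}{(x+a_k)^2},\qquad S(t)=\operatorname{Leb}\{x>0:D(x)>t/100\}.$$
The function $D$ is continuous and decreasing, with $\int_0^\infty D=m$. Hence $S$ is nonincreasing, $\int_0^\infty S=100m$, and $D(S(t))\le t/100$.

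**Lemma B.1.** For $h\in V$, $T>0$ and every integer $l\ge0$,
$$\|h^{(l)}\|_{L^2(T,\infty)}\le C\,l!\,(6Q/T)^l\,e^{TS(T)/2}\,\|h\|_2,$$
with an absolute constant $C$.

*Proof.* The Laplace transform of $h$ is $P(p)/\prod_k(p+\lambda_k)$ with $\deg P<m$. Write it as $B(p)F(p)$, where
$$B(p)=\prod_k\frac{p-\bar\lambda_k}{p+\lambda_k},\qquad F(p)=\frac{P(p)}{\prod_k(p-\bar\lambda_k)}.$$
For $v\in V$, put $G(p)=\int_0^\infty e^{pt}\overline{v(t)}\,dt$. Both $F$ and $G$ are rational functions in $H^2$ of the left half-plane. Since $|B|=1$ on the imaginary axis, their boundary $L^2$ norms are $\sqrt{2\pi}\|h\|_2$ and $\sqrt{2\pi}\|v\|_2$.

Let $\Gamma$ be the upward contour
$$p=-\sigma+i\xi,\qquad\sigma=\big(|\xi|/(2Q)-S(T)\big)_+,\qquad\xi\in\mathbb R.$$
At the height of the pole $-\lambda_k$ we have $\sigma\le a_k/2$, so every such pole lies to the left of $\Gamma$. The value $h^{(l)}(T+t)$ is the sum of the residues of $p^le^{p(T+t)}BF$ at these poles. Integrating against $\overline{v(t)}$ and applying the residue theorem gives
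$$\int_0^\infty h^{(l)}(T+t)\overline{v(t)}\,dt=\frac1{2\pi i}\int_\Gamma p^le^{pT}B(p)F(p)G(p)\,dp.\tag{7}$$
The closing arcs contribute nothing, since $e^{pT}$ decays exponentially in $|p|$ to the left of $\Gamma$.

For $p\in\Gamma$, put $x=\sigma+S(T)$, so that $|p|\le3Qx$. If $\sigma>0$, then $|\xi|=2Qx$, and there are two cases for each $k$.

- If $a_k\le3x/2$, then $|\operatorname{Im}(p+\lambda_k)|\ge Q(2x-a_k)\ge(x+a_k)/5$.
- If $a_k>3x/2$, then $\operatorname{Re}(p+\lambda_k)\ge a_k-x\ge(x+a_k)/5$.

Since $|p-\bar\lambda_k|^2=|p+\lambda_k|^2+4\sigma a_k$, it follows that
$$\log|B(p)|\le\sum_k\frac{2\sigma a_k}{|p+\lambda_k|^2}\le50\sigma D(x)\le\frac{\sigma T}2.$$
This also holds when $\sigma=0$. Using $y^l\le l!\,e^y$ with $y=xT/2$, we get on all of $\Gamma$
$$|p^le^{pT}B(p)|\le(3Qx)^le^{-\sigma T/2}\le l!\,(6Q/T)^le^{TS(T)/2}.$$
Finally $|dp|\le2\,d\xi$, so Cauchy–Schwarz and (F4) give $\int_\Gamma|FG|\,|dp|\le C\|h\|_2\|v\|_2$. Taking $v=h^{(l)}(T+\cdot)$ in (7) finishes the proof. $\square$

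Set $k_j=2^j\big(K(2^{j-1})+S(2^{j-1})\big)$. Since $K+S$ is nonincreasing,
$$\sum_jk_j\le4\int_0^\infty(K+S)=404\,m.\tag{8}$$
Fix $h\in V$, and define
$$R_j=\Big(2^j\int_{2^j}^\infty|h|^2\Big)^{1/2},\qquad u_j=\int_{I_j}|h|.$$
For $t\ge2^{j+1}$ and all $l\ge0$,
$$2^j|h(t)|\le k_j^{1/2}R_j,\tag{9}$$
$$2^j|h^{(l)}(t)|\le C\,l!\,(12Q2^{-j})^le^{k_j}R_j.\tag{10}$$
Here (9) is (6) with $u=2^j$. For (10), apply Lemma B.1 to $h(2^j+\cdot)$ with $T=2^{j-1}$. Then apply (6) to $h^{(l)}$ with $u=3\cdot2^{j-1}$, and use $k_j^{1/2}e^{k_j/4}\le e^{k_j}$.

**(2) Localization.**

**Lemma B.2.** Let $A=\{i:k_i>1/256\}$ and $\theta=\frac18+\frac1{\sqrt2}<1$. Then
$$R_j\le C\sum_{i\in A}\theta^{|i-j|}k_i^{1/2}u_{i+1}.$$

*Proof.* Put $X_j=2^j\int_{I_j}|h|^2$, so that $R_j^2=X_j+R_{j+1}^2/2$. By (9) at index $j-1$,
$$X_j\le4k_{j-1}R_{j-1}^2\qquad\text{and}\qquad X_j\le2k_{j-1}^{1/2}R_{j-1}u_j.$$
If $j-1\notin A$, the first bound gives $X_j^{1/2}\le R_{j-1}/8$. If $j-1\in A$, the second bound and the arithmetic–geometric mean inequality give $X_j^{1/2}\le R_{j-1}/8+4k_{j-1}^{1/2}u_j$. Therefore
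$$R_j\le\tfrac18R_{j-1}+\tfrac1{\sqrt2}R_{j+1}+z_j,\qquad z_j=4\cdot\mathbf 1_A(j-1)\,k_{j-1}^{1/2}u_j.$$

Write this as $R\le\mathcal TR+z$, where $\mathcal T$ is a nonnegative matrix with row sums $\theta$. The sequence $R$ is bounded because $h$ decays exponentially. Iteration therefore gives $R\le\sum_{n\ge0}\mathcal T^nz$. The entry $(\mathcal T^n)_{ji}$ is at most $\theta^n$ and vanishes for $n<|i-j|$. Thus $R_j\le(1-\theta)^{-1}\sum_i\theta^{|i-j|}z_i$, which proves the claim. $\square$

Now define
$$N_j=\sum_i\theta^{|i-j|/(2\alpha)}k_i,\qquad r_j=\sum_i\theta^{|i-j|/2}u_{i+1}.$$
These definitions and (8) give
$$\sum_jN_j\le Cm,\qquad\sum_jr_j\le C\|h\|_1,\qquad k_{j-2}\le CN_j,\qquad\int_{2^{j-1}}^{2^{j+2}}|h|\le Cr_j.\tag{11}$$
For $i\in A$ and $q\in\{1/2,\alpha\}$, the lower bound on $k_i$ implies
$$k_i^{1/2}\theta^{|i-j|/2}\le C\big(k_i\theta^{|i-j|/(2\alpha)}\big)^q\le CN_j^q.$$
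Lemma B.2 then yields
$$R_{j-2}\le C\min(N_j^{1/2},N_j^\alpha)\,r_j.\tag{12}$$
Combining (12) with (9) at index $j-2$, we obtain
$$2^j\sup_{J_j}|h|\le CN_jr_j,\qquad\mu_j(h)\le CN_j^\alpha r_j.\tag{13}$$
For the second bound, this argument applies when $N_j\le1$. When $N_j>1$, the bound follows directly from the last part of (11). The constants in (11)–(13) do not depend on $Q$.

**(3) Derivatives in $L^1$.**

**Lemma B.3.** For every $j$, $\|h\|_{\alpha,j}\le C(QN_j)^\alpha r_j$.

*Proof.* By (13), only the derivative term remains. Put $f(t)=2^jh(2^jt)$, $N=N_j$ and $r=r_j$. We must bound $\int_1^3|f^{(\alpha)}|$.

If $N\le1$, the bound follows from (10) at index $j-2$ with $l=\alpha$, together with (11) and (12).

If $N>1$, the same estimates give a constant $C_1=C_1(\alpha)$ such that
$$|f^{(l)}(t)|\le l!\,(48Q)^le^{C_1N}r\qquad(t\ge1/2,\ l\ge0).$$
Set $\delta=1/(96Q)$ and $n=\alpha+1+\lceil2C_1N\rceil$, so that $n\le CN$. For $x\in[1,3]$, let $P_x$ be the Taylor polynomial of $f$ at $x$ of degree $n-1$. For $|t-x|\le\delta$ and $0\le l\le\alpha$,
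$$|(f-P_x)^{(l)}(t)|\le\frac{n!\,\delta^{n-l}}{(n-l)!}(48Q)^ne^{C_1N}r\le(n/\delta)^l\,2^{-n}e^{C_1N}r\le(n/\delta)^lr.$$
Apply (F3) to $P_x$ on $[x-\delta,x+\delta]$, and use this estimate with $l=0$ and $l=\alpha$. This gives
$$\int_{|t-x|\le\delta/2}|f^{(\alpha)}|\le C(n/\delta)^\alpha\Big(\int_{|t-x|\le\delta}|f|+\delta r\Big).$$
Cover $[1,3]$ by $O(1/\delta)$ intervals $|t-x|\le\delta/2$ whose doubles have bounded overlap. Summing and using (11),
$$\int_1^3|f^{(\alpha)}|\le C(QN)^\alpha\Big(\int_{1/2}^4|f|+r\Big)\le C(QN)^\alpha r.\qquad\square$$

**Proof of Theorem 4.2.** The numbers $N_j$ depend only on $W$, and $r_j$ is linear in the masses $u_i$. Summing over components shows that (11), (13) and Lemma B.3 hold for $g$, with constants independent of $d$. By Hölder's inequality,
$$\sum_j(N_j^\alpha r_j)^\tau\le\Big(\sum_jN_j\Big)^{\alpha\tau}\Big(\sum_jr_j\Big)^\tau\le C\big(m^\alpha\|g\|_1\big)^\tau.$$
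Together with Lemma B.3, this proves (1). With the second part of (13), it proves (2). With $\alpha=1$ and the first part of (13), it proves (3). $\square$

## Appendix C. Inverse Approximation

**Proof of Theorem 4.3.** The first inequality in (4) follows from Theorem 4.1 and $\|\rho\|_1\le\Omega_\alpha(\rho,0)$.

For the second, rescale $\eta$ so that $E_m^Q(\rho)\le\eta(m)$ for all $m$. For $k\ge0$, choose a kernel $g_k$ of width $2^k$ with $Q(W)\le Q$ and $\|\rho-g_k\|_1\le2\eta(2^k)$. Put $g_{-1}=0$.

Using a block diagonal matrix, $g_k-g_{k-1}$ is a kernel of width at most $2^{k+1}$ with $Q(W)\le Q$. For $0\le k\le L$, its norm is at most $C2^{(L-k)s}\eta(2^L)$. Since $\|\cdot\|_{B^\alpha}^\tau$ is subadditive and $s<\alpha$, inequality (1) gives
$$\|g_L\|_{B^\alpha}\le CQ^\alpha\eta(2^L)\Big(\sum_{k=0}^L\big(2^{k\alpha+(L-k)s}\big)^\tau\Big)^{1/\tau}\le C(Q2^L)^\alpha\eta(2^L).$$
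If $m\ge Q$, choose $L$ with $2^L\le m/Q<2^{L+1}$. Proposition 3.1(3) then gives
$$\Omega_\alpha(\rho,m)\le C\eta(2^L)\le CQ^s\eta(m).$$
If $m<Q$, then $\Omega_\alpha(\rho,m)\le2\|\rho\|_1\le2\eta(0)\le CQ^s\eta(m)$. This proves (4).

For (5), note that a nonincreasing nonnegative sequence $(b_k)_{k\ge1}$ satisfies
$$\sum_{k>m}b_k\le b_m^{1-\tau}\sum_kb_k^\tau\le m^{1-1/\tau}\|b\|_{\ell^\tau}\qquad(m\ge1).\tag{14}$$
Hence $M_m(\rho)\le2\|\rho-g\|_1+m^{-\alpha}\|(\mu_j(g))_j\|_{\ell^\tau}$. Repeat the argument with unrestricted kernels $g_k$, using (2) in place of (1) and choosing $2^L\le m<2^{L+1}$. The case $m=0$ is $M_0(\rho)\le2\|\rho\|_1$. $\square$

**Proof of Corollary 5.2.** By (5), it suffices to show that $M_m=O(\eta(m))$ implies $E_m^{\rm diag}=O(\eta(m))$. In this proof, constants may also depend on $\rho$, $\eta$ and $s$.

Expand $\rho_i$ by Taylor's formula at $3\cdot2^j$. To the left of that point, all terms are nonnegative. Keeping only the remainder, for $t\in2^j[1/2,3/4]$,
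$$\rho_i(t)\ge\int_t^{3\cdot2^j}\frac{(u-t)^{\alpha-1}}{(\alpha-1)!}|\rho_i^{(\alpha)}(u)|\,du\ge\frac{2^{j(\alpha-1)}}C\int_{J_j}|\rho_i^{(\alpha)}|.$$
Integrating in $t$ and summing over $i$ gives $\|\rho\|_{\alpha,j}\le C(\mu_{j-1}(\rho)+\mu_j(\rho))$.

Let $b_1\ge b_2\ge\cdots$ be the decreasing rearrangement of the numbers $\|\rho\|_{\alpha,j}$. The hypothesis gives $\sum_{k>m}b_k\le C\eta(m)$, and hence $b_k\le C\eta(k)/k$.

Fix $\kappa\in(s/\alpha,1)$, and assign $\lfloor(m/k)^\kappa\rfloor$ degrees of freedom to the window of rank $k$. The total is at most $m/(1-\kappa)$. The sum of the local errors is at most
$$C\eta(m)\sum_{k\le m}\frac1k\Big(\frac km\Big)^{\kappa\alpha-s}+\sum_{k>m}b_k\le C\eta(m).$$
Proposition 3.1(2) and Theorem 4.1 finish the proof. $\square$

## Appendix D. Lower Bounds and the Curse of Memory

The lower bounds for unrestricted networks in this appendix come from the following consequence of (3).

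**Lemma D.1.** There is an absolute constant $C_0\ge1$ with the following property. Let $f\in L^1$ vanish outside a union of intervals $P_j\subset I_j$, and put
$$\Lambda=\sup_j\ 2^{-j}|P_j|\int_{P_j}|f|.$$
If $C_0m\Lambda\le\|f\|_1$, then $E_m(f)\ge\|f\|_1/2$.

*Proof.* Let $g$ have width $m$. We may assume $\|g\|_1\le2\|f\|_1$, since otherwise its error exceeds $\|f\|_1$. For $a,b\ge0$ we have $|a-b|\ge a-\sqrt{ab}$. Apply this with $a=\int_{P_j}|f|$ and $b=\int_{P_j}|g|$, and use (3):
$$\|f-g\|_1\ge\|f\|_1-\sum_j\big(\Lambda\,2^j\sup_{I_j}|g|\big)^{1/2}\ge\|f\|_1-C\big(\Lambda m\|f\|_1\big)^{1/2}.$$
Choose $C_0\ge4C^2$. $\square$

**Proof of Theorem 5.1.** The upper bound follows from Theorem 4.1. For the lower bound, assume $\rho\ne0$ and write $e_j(n)=e_j(\rho,n)$.

*(i) Choice of resolutions.* For $\nu>0$, let $n_j(\nu)$ be the least $n\ge0$ with $e_j(n)\le\nu(n+1)$. If $n_j(\nu)\ge1$, then $e_j(n_j(\nu)-1)>\nu n_j(\nu)$. Proposition 3.1(1) therefore gives, for every $j$,
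$$n_j(\nu)\le\mu_j(\rho)/\nu,\qquad e_j(n_j(\nu))\ge2^{-\alpha}\nu\,n_j(\nu).$$
Thus $Z(\nu)=\sum_jn_j(\nu)$ is finite and vanishes for large $\nu$. It tends to infinity as $\nu\to0$, since $e_j(n)\ge(n+1)^{-\alpha}\mu_j(\rho)$ and some $\mu_j(\rho)$ is positive.

Let $L=\lceil2^{\alpha+1}C_0\rceil$, and choose $\nu$ with $Z(\nu)\le Lm<Z(\nu/2)$. Put $n_j=n_j(\nu)$, $w_j=e_j(n_j)$ and $w=\sum_jw_j$. Since $n_j(\nu/2)\ge n_j$,
$$w_j\le\nu(n_j+1),\qquad w\ge\Omega_\alpha(\rho,Lm),\qquad w\ge\sum_je_j(n_j(\nu/2))\ge C_0m\nu.\tag{15}$$

*(ii) Construction of the target.* Choose an interval $P_j\subset2^j[3/2,2]$ of length $2^{j-1}/(n_j+1)$. Its interior meets no window other than $J_j$. Let $\psi_j$ be a fixed smooth bump, rescaled to have mass one and support in $P_j$. Then $\|\psi_j\|_{\alpha,j}\le C(n_j+1)^\alpha$.

Let $f$ have first component $\kappa\sum_jw_j\psi_j$ and all other components zero. For sufficiently small $\kappa=\kappa(\alpha)>0$, Proposition 3.1(1) gives
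$$e_j(f,n)\le C\kappa w_j\min\Big\{1,\Big(\frac{n_j+1}{n+1}\Big)^\alpha\Big\}\le e_j(\rho,n).$$
Hence $f\in\mathcal C(\rho)$.

*(iii) The lower bound.* By (15), $\Lambda\le\kappa\nu$ and $\|f\|_1=\kappa w\ge C_0m\Lambda$. Lemma D.1 and Proposition 3.1(2) give
$$E_m(f)\ge\tfrac12\kappa w\ge\tfrac12\kappa L^{-\alpha}\Omega_\alpha(\rho,m).\qquad\square$$

**Proof of Corollary 4.4.** Differentiation gives $\|\rho_\omega\|_{\alpha,j}\le C\omega\min(2^j,2^{-j\omega})$. Summing two geometric series yields $\|\rho_\omega\|_{B^\alpha}\le C\omega^{-\alpha}$, and Theorem 4.1 gives the upper bound.

For the lower bound, apply Lemma D.1 with $P_j=I_j$. Here $\Lambda\le\omega$, so $E_m(\rho_\omega)\ge1/2$ whenever $m\le1/(C_0\omega)$.

For $\tilde\rho_\omega$, let $m\ge1$ and let $k\ge2$ be the least integer with $2^{k-2}\ge C_0m$. Then $2^k\le8C_0m$. Put $f(t)=\tilde\rho_\omega(t+3\cdot2^{k-2})$. Translation preserves the width of a kernel, so $E_m(\tilde\rho_\omega)\ge E_m(f)$.

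The kernel $f$ consists of the pulses with index $j\ge k$, and has mass $2^{-k\omega}$. Pulse $k$ now lies in $I_{k-2}$, and pulse $j>k$ lies in $I_{j-1}$. Each has length one, so $\Lambda\le2^{2-k}\|f\|_1$. Lemma D.1 gives
$$E_m(\tilde\rho_\omega)\ge\tfrac12\,2^{-k\omega}\ge\tfrac12(8C_0m)^{-\omega}.\qquad\square$$

**The need for a sector.** Let $\rho(t)=(1+t)^{-1-\omega}\cos t$. Multiplying a diagonal kernel by $\cos t$ at most doubles its width. Theorem 4.1 therefore gives $E_m(\rho)=O(m^{-\alpha})$ for every $\alpha$.

On the other hand, for large $j$ and any $f\in W^{\alpha,1}(J_j)$, integration by parts and (F2) give
$$\frac{2^{-j\omega}}C\le\int\rho(t)\chi_j(t)\cos t\,dt\le\|\rho-f\|_{L^1(J_j)}+C2^{-j\alpha}\|f\|_{\alpha,j}.$$
Taking $m<2^j\le2m$ shows that $\Omega_\alpha(\rho,m)\ge m^{-\omega}/C$ for large $m$. By Theorem 4.3, $E_m^Q(\rho)$ is not $O(m^{-s})$ for any $s>\omega$.

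## Appendix E. The Exponent for Unrestricted Spectra

We use two further results, valid for $0<p<1$. Write $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$.

- **Peller–Semmes** (Peller, 2003, Section 6.7). If the operator on $L^2(0,\infty)$ with integral kernel $h(t+u)$ has singular values $s_k$, then $\sum_j2^j\|\widehat{\chi_jh}\|_p^p\le C_p\sum_ks_k^p$.
- **Plancherel–Pólya** (Boas, 1954, Section 6.7). If $f\in L^1$ is supported in $[0,T]$, then $\sum_{l\in\mathbb Z}|\hat f(2\pi l/T)|^p\le C_pT\|\hat f\|_p^p$.

**Proof of Proposition 5.3.** We show that, for all integers $m,L,a\ge1$,
$$E_{2Lm}(\rho)\le\Theta(\rho,m)+C_aL^{-a}\|\rho\|_1,\tag{16}$$
$$\Theta(\rho,Lm)\le E_m(\rho)+C_{a,d}\,mL^{-a}\|\rho\|_1.\tag{17}$$
Take $L=\lceil m^\delta\rceil$ and $a$ large. By monotonicity in $m$, a rate $O(m^{-s})$ for either quantity then gives $O(m^{-s/(1+\delta)})$ for the other. Letting $\delta\to0$ proves the proposition.

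For (16), choose a smooth $\zeta$ supported in $(0,4)$, with $0\le\zeta\le1$ and $\zeta=1$ on $[1,3]$. Apply the uniform case of (F1) to $u^{-1}\zeta(-\log u)$. This gives a sum $\zeta_L$ of $L$ real decaying exponentials with
$$|\zeta(t)-\zeta_L(t)|\le C_aL^{-a}e^{-t}.$$
Let $T_j$ be an $n_j$-term trigonometric approximant to $\chi_j\rho$, where $\sum_jn_j\le m$. We may assume that its $L^1$ norm over one period is at most $2\|\chi_j\rho\|_1$, since otherwise zero is a better approximant. By periodicity,
$$\|\chi_j\rho-\zeta_L(2^{-j}\cdot)T_j\|_1\le\|\chi_j\rho-T_j\|_{L^1(0,2^{j+2})}+C_aL^{-a}\|\chi_j\rho\|_1.$$
Sum over $j$ and take real parts. There are at most $Lm$ complex exponentials, and the real part of each is realized by a real $2\times2$ block. This proves (16).

For (17), let $g$ have width $m$; we may assume $\|g\|_1\le2\|\rho\|_1$. The Hankel operator of each component has rank at most $m$ and norm at most $\|g\|_1$. Put $p=1/(a+1)$ and $z_{j,l}=\widehat{\chi_jg}(2\pi l/2^{j+2})$. The two quoted results give
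$$\sum_{j,l}|z_{j,l}|^p\le C_{a,d}\,m\|g\|_1^p.$$
The $l$-th term of the Fourier series of $\chi_jg$ has $L^1$ norm $|z_{j,l}|$ over one period. Keep the $Lm$ largest terms over all $j$ and $l$, and apply (14) with $p$ in place of $\tau$. This gives
$$\Theta(g,Lm)\le C_{a,d}\,mL^{-a}\|g\|_1.$$
Since $\Theta(\rho,Lm)\le\|\rho-g\|_1+\Theta(g,Lm)$, inequality (17) follows. $\square$
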